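# THE COST OF ROTATION EQUIVARIANCE FOR A SINGLE SPHERICAL POLYNOMIAL: A LOW-DEGREE LOWER BOUND AND A SUBEXPONENTIAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many networks trained by gradient descent, including channel-attention networks on random ReLU features, are rotation equivariant. We ask how many uniform samples on $\mathbb S^{d-1}$ an equivariant learner needs for one given polynomial of fixed degree $\ell\ge3$, when the learner may be designed for that polynomial. With unlimited computation, $O(d^2\log d)$ samples give any fixed accuracy.

We prove that this saving is unavailable to learners whose prediction is a low-degree polynomial in the labels, even if its coefficients depend arbitrarily on the inputs and the target. Let $\ell\ge4$, let the label degree be $D\le cd$ for a small constant $c$, and suppose $n(D^{\ell/2-1}+\log d)=o(d^\ell)$. Then, for all but a vanishing fraction of unit-norm degree-$\ell$ spherical harmonics, every such equivariant learner has expected risk at least $1-o(1)$, even without noise. For $\ell=3$ the same holds with $D^{3/2}$ in place of $D^{\ell/2-1}$.

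Conversely, for every polynomial of degree at most $\ell$ and norm at most one, we give an equivariant learner, designed for that polynomial, that runs in time $(nd^D)^{O(1)}$. Its risk vanishes under finite-variance noise once $n\gg d^\ell D^{1-\ell/2}\log d$. This holds for $D\le d^2$, with the further condition $D^{(\ell-3)/2}\le d$ for odd $\ell$. For $\ell\ge4$, the two bounds match up to logarithms on their common range under the customary identification of degree with log-runtime.

## 1 INTRODUCTION

Anonymous (2026), hereafter the source paper, trains a ReLU network with learnable channel attention by gradient descent (GD). It learns every bounded-$L^2$ spherical polynomial of degree at most $\ell$ from $n\asymp d^\ell(\log d)^4$ samples. Kernel regression has the same exponent, so it is natural to ask whether better feature learning could lower it.

The lower bounds in the source paper leave this open for individual targets. Its Proposition H.1 covers all estimators, but concerns the worst case over the class. Its Proposition H.3 uses rotation invariance to cover each fixed target, but concerns frozen features. The missing case is a fixed target with learned features.

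In this case some restriction on the learner is needed, since a learner designed for $f$ could simply output $f$. The natural restriction is rotation equivariance, which the source network has because its ReLU directions are uniform. An equivariant learner may know the shape of the target but not its orientation. The orientation has fewer than $d^2$ parameters, so any obstruction at the scale $d^\ell$ must be computational.

**Question.** Suppose the architecture, the attention mechanism, and the training rule may all be designed for one polynomial $f$, subject to rotation equivariance. Can $f$ be learned from far fewer than $d^\ell$ samples, and at what computational cost?

**Contributions.** We give a lower bound for typical targets and an algorithm for all targets.

1. Theorem 4.1 concerns equivariant learners of degree $D\le cd$ in the labels. For $\ell\ge4$ and most degree-$\ell$ harmonics, they need $d^\ell/D^{\ell/2-1}$ samples, up to a logarithm. For every $\ell\ge3$, degree $d^{o(1)}$ requires $d^{\ell-o(1)}$ samples. Within this class, feature learning does not improve the kernel exponent on a typical target.
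2. Theorem 4.2 reaches $d^\ell/D^{\ell/2-1}$, up to a logarithm, in time $(nd^D)^{O(1)}$. It needs no randomness, rank, or incoherence assumption on the target. It holds for $D\le d^2$, provided also $D^{(\ell-3)/2}\le d$ when $\ell$ is odd. For even $\ell$ it covers the whole interval from $d^\ell$ down to $d^2\log d$ samples.

The difficulty in the lower bound is the order of the quantifiers. A learner fixed in advance fails on most targets by a Bayes-risk argument. Here the learner is chosen after the target, and learners of unrestricted degree succeed. Testing against pure noise cannot explain the bound either, since a quadratic statistic detects the signal once $n\gg d^{\ell/2}$. We show instead that the squared errors of all low-degree predictors simultaneously have almost the same mean on the orbit of a typical $f$ as on the whole sphere of targets.

### 1.1 Related Work

Ng (2004) used equivariance to prove sample lower bounds. Li, Zhang & Arora (2021) emphasized choosing the task before the algorithm, and proved an $\Omega(d^2)$ bound for one quadratic threshold function. We use their equivalence between equivariant learning and learning an orbit. Abbe & Boix-Adserà (2022) study the cost of equivariance for noisy GD.

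Polynomials of a few linear features, or of a few well-behaved quadratic features, can be learned far below the kernel sample size (Chen & Meka, 2020; Damian et al., 2022; Fu et al., 2025). Low-degree bounds of order $d^{k/2}$ are known for index models whose first informative degree is $k$ (Damian et al., 2024; Latourelle-Vigeant & Misiakiewicz, 2026), but polynomial links have $k\le2$.

Schramm & Wein (2022) introduced low-degree lower bounds for estimation. Kunisky, Moore & Wein (2024) explained the exponent $\ell/2-1$ in tensor PCA by counting regular multigraphs, and the same count appears here. Li (2025) derives hardness of recovery from low-degree testing bounds, assuming the low-degree conjecture. Our comparison has a similar purpose but is an unconditional inequality for polynomials. It uses the level-$k$ argument of Boolean analysis (O'Donnell, 2014).

Chizewer et al. (2026) give average-case algorithms for orthogonal isomorphism of random order-three tensors. Our algorithm adapts the many-copy operators used for tensor PCA (Wein, El Alaoui & Moore, 2019; Hastings, 2020). Its variance penalty is related to the reweighting of Hsieh, Kothari & Mohanty (2023), and its analysis follows Catoni (2012) and Minsker (2018). The decomposition for odd degree is inspired by Guruswami, Kothari & Manohar (2022).

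Sections 2–4 give the model, the algorithm, and the results. The appendices contain all proofs.

**Notations.** We write $|\cdot|$ for Euclidean, Frobenius, and $L^2(\mathbb S^{d-1})$ norms. The operator, nuclear, and $L^t$ norms are $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_t$. The order $\preceq$ is the positive semidefinite order. A density matrix is a positive semidefinite matrix of trace one. Constants $c,C>0$ depend only on $\ell$ unless stated otherwise and may change between occurrences.

### 1.2 Comparison with Existing Guarantees

Table 1: Sample requirements for fixed degree, with logarithms suppressed.

| Result | Learners | Targets | Samples |
|---|---|---|---|
| Source paper, Prop. H.1 | All | Worst case in the class | $d^\ell$ needed |
| Ghorbani et al. (2021) | Rotation-invariant kernels | Each degree-$\ell$ harmonic | $d^{\ell-o(1)}$ needed |
| Li, Zhang & Arora (2021) | All equivariant | One quadratic threshold | $d^2$ needed |
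| **Theorem 4.1** | Equivariant, label degree $D\le cd$ | Most degree-$\ell$ harmonics, $\ell\ge4$ | $d^\ell/D^{\ell/2-1}$ needed |
| Source paper, Thm. 4.1 | Attention network, polynomial time | All | $d^\ell$ suffice |
| **Theorem 4.2** | Equivariant, designed for $f$, time $(nd^D)^{O(1)}$, $D$ as in (2) | All | $d^\ell/D^{\ell/2-1}$ suffice |

## 2 PROBLEM SETUP

Let $d\ge3$. We observe
$$y_i=f^*(x_i)+w_i,\qquad i\in[n],\tag{1}$$
where the $x_i$ are independent and uniform on $\mathbb S^{d-1}$. The noises are i.i.d., centered, independent of the inputs, and have variance at most $\sigma_0^2$. Zero noise is allowed. The risk is $\mathcal R(\widehat f)=|\widehat f-f^*|^2$.

Let $\mathcal H_j$ be the space of degree-$j$ spherical harmonics, of dimension $N_j\asymp d^j$. Put $N=N_\ell$ and $\mathcal P=\bigoplus_{j\le\ell}\mathcal H_j$. Let $\mathcal U$ be the unit sphere of $\mathcal H_\ell$, with uniform probability measure $\nu$. The zero predictor has risk one on $\mathcal U$. For $U\in O(d)$, write $(U\cdot f)(x)=f(U^\top x)$, and let $\mathbb E_U$ denote Haar expectation.

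### 2.1 Equivariance and Label Degree

A possibly randomized learner is *equivariant* if replacing every $x_i$ by $Ux_i$ changes the law of its output from that of $\widehat f$ to that of $U\cdot\widehat f$. Its expected risk is then the same for all targets in the orbit $\{U\cdot f\}$.

A learner has *label degree at most $D$* if $\widehat f(x)$ is a polynomial of total degree at most $D$ in $(y_1,\dots,y_n)$, for each fixed choice of the inputs, the test point $x$, and the internal randomness. The coefficients may be arbitrary measurable functions of these quantities. Examples include the following, with step sizes and penalties independent of the labels.

- Kernel ridge regression and GD on frozen features have label degree one.
- Suppose a network is a polynomial of degree $r$ in its trainable parameters, as with polynomial channel gates on frozen ReLU features. Then $T$ steps of GD on the squared loss give label degree at most $(2r)^T$.
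- Suppose features of label degree $D_1\ge1$ are frozen. Then $T'$ output GD steps from zero give label degree at most $2D_1T'+1$.

Trained sigmoid gates are not polynomial in the labels and are outside this class.

## 3 A TWO-STAGE SEMIDEFINITE LEARNER

The learner is given a reference $f\in\mathcal P$ with $|f|\le1$, the bound $\sigma_0$, and an integer $D$ satisfying
$$1\le D\le d^2,\qquad\text{and}\quad D^{(\ell-3)/2}\le d\ \text{ if $\ell$ is odd}.\tag{2}$$
Put $p=d+1$, $q=\lfloor\ell/2\rfloor$, $\kappa=9^\ell+\sigma_0^2$, and
$$n_0=p^\ell D^{1-\ell/2},\qquad \alpha=\frac{n_0\log p}{n},\qquad s_*=\sqrt{\frac{\log p}{nn_0}},\qquad\eta=\alpha^{1/3}.$$
Fix an orthonormal basis $(g_m)$ of $\mathcal P$ and let $k_x=\sum_mg_m(x)g_m$.

**Tensor encoding.** Identify $\mathcal H_j$ with the traceless symmetric $j$-tensors on $\mathbb R^d$. Append $\ell-j$ copies of the last coordinate vector of $\mathbb R^p$, symmetrize, and rescale. This gives a linear isometry $J$ from $\mathcal P$ into the symmetric tensors in $(\mathbb R^p)^{\otimes\ell}$. It satisfies $J(U\cdot g)=\widetilde U^{\otimes\ell}Jg$, where $\widetilde U=U\oplus1$.

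**The copy operator.** Take the tensor product of $qD$ copies of $\mathbb R^p\otimes\mathbb R^p$, called sites, arranged in $q$ groups of $D$. An index $i\in[D]^q$ selects one site from each group. For $p^q\times p^q$ matrices $G,F$, let $(G\otimes F)_i$ apply $G$ to the first factors and $F$ to the second factors of the selected sites. Define
$$B(G,F)=\frac{p^q}{D^q}\sum_{i\in[D]^q}(G\otimes F)_i.\tag{3}$$

**Training Stage One: Building the Blocks.** A block is a linear map $H_j$ from $\mathcal P$ to symmetric matrices of some order $\Lambda_j$, together with a number $s_j>0$.

For even $\ell$, view order-$\ell$ tensors as $p^q\times p^q$ matrices and use the single block
$$H_1(g)=B(Jg,Jf),\qquad s_1=Ds_*.\tag{4}$$

For odd $\ell$, write $G_S$ for the flattening of a tensor $G$ whose rows are indexed by the slots in $S\subset[\ell]$. Write $G^b$ for its $p^q\times p^q$ slice with first index $b\in[p]$. Define
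$$\mathcal S=\{S:\ 1\in S,\ 2\le|S|\le q+1\},\qquad\lambda_S=\frac{(D/p)^{|S|-1}}{\sqrt D},\qquad\mathcal F=\{G:\ \|G_S\|^2\le\lambda_S\ \text{ for all }S\in\mathcal S\}.$$
Let $T=Jf$, and let $R$ be its Euclidean projection onto $\mathcal F$. Lemma C.3 shows that $\Gamma=T_{\{1\}}R_{\{1\}}^\top$ is positive semidefinite. Define the tensor $F$ by
$$F_{\{1\}}=(\Gamma+(\eta/p)I)^{-1/2}R_{\{1\}}.$$
It does not depend on the data and is part of the description of the learner. From the first $n_1=\lfloor n/2\rfloor$ observations, form $Y=n_1^{-1}\sum_{i\le n_1}y_iJk_{x_i}$. With $G=Jg$, use the two blocks
$$H_1(g)=\sum_{a,b\in[p]}B(Y^b,F^a)\otimes B(G^b,F^a),\qquad H_2(g)=\bigoplus_{S\in\mathcal S}\lambda_S^{-1/2}\begin{pmatrix}0&G_S\\G_S^\top&0\end{pmatrix},\tag{5}$$
with $s_1=D\sqrt\eta\,s_*$ and $s_2=s_*$.

**Training Stage Two: Fitting Density Matrices.** From the remaining $n_2=n-n_1$ observations, compute
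$$\Xi_j=\sum_mH_j(g_m)^2,\qquad \widehat H_j=\frac1{n_2}\sum_{i>n_1}\Big(y_iH_j(k_{x_i})-\frac{s_j}2y_i^2H_j(k_{x_i})^2\Big)-\frac{s_j\kappa}2\Xi_j.$$
For density matrices $\rho=(\rho_j)$, define $h(\rho)\in\mathcal P$ by $\langle g,h(\rho)\rangle=\sum_j\operatorname{tr}(\rho_jH_j(g))$ for all $g\in\mathcal P$. Solve
$$\widehat\rho\in\arg\max_\rho\ 2\sum_j\operatorname{tr}(\rho_j\widehat H_j)-|h(\rho)|^2.\tag{6}$$

> **Algorithm 1.**
> **Setup.** Draw a Haar matrix $V\in O(d)$ and replace each $x_i$ by $Vx_i$.
> **Stage 1.** Build the blocks (4) or (5).
> **Stage 2.** Solve (6).
> **Return.** $\widehat f(x)=h(\widehat\rho)(Vx)$.

The random rotation makes the learner equivariant. Program (6) maximizes a concave quadratic over density matrices of order $d^{O(D)}$. Standard convex solvers reach additive accuracy $\alpha$ in $(nd^D)^{O(1)}$ arithmetic operations, up to logarithms of the label magnitudes. This inexactness adds at most $\alpha$ to the risk bound in Lemma C.1.

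## 4 MAIN RESULTS

### 4.1 The Lower Bound for Individual Targets

Put $\gamma=\ell/2-1$ for $\ell\ge4$, and $\gamma=3/2$ for $\ell=3$.

**Theorem 4.1 (Low-degree learners on a typical target).** Fix $\ell\ge3$. There are $c,C>0$ such that the following holds for all $n\ge1$ and $1\le D\le cd$. Put
$$\delta=\frac nN\,(D^\gamma+\log d).$$
There is a measurable function $\Delta:\mathcal U\to[0,\infty)$ with $\int\Delta\,d\nu\le C\sqrt\delta$ such that, for every target $f^*=f\in\mathcal U$, every noise law in (1), and every equivariant learner of label degree at most $D$,
$$\mathbb E[\mathcal R(\widehat f)]\ge1-\Delta(f).$$
In particular, outside one set of targets of measure at most $\delta^{1/4}$, all these learners have expected risk at least $1-C\delta^{1/4}$. The learner may depend arbitrarily on $f$.

**Proof roadmap.** Fix the inputs and a test point. The prediction error is a polynomial of degree at most $D$ in the target, and it depends only on an $(n+1)$-dimensional projection of the target. We expand its square in spherical harmonics on $\mathcal U$. Averaging over an orbit keeps only the $O(d)$-invariant harmonics. There are at most $(Ck^{\ell/2-1})^k$ of these at order $k$, and the projection sees roughly a fraction $(n/N)^k$ of each. Appendix B makes this precise, including the terms in which one input occurs repeatedly.

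### 4.2 The Upper Bound for Every Target

**Theorem 4.2 (A time–sample trade-off for every polynomial).** Fix $\ell\ge3$, let $D$ satisfy (2), and suppose $\alpha\le1$. For every $f\in\mathcal P$ with $|f|\le1$ and every target $f^*$ in its orbit, Algorithm 1 with reference $f$ satisfies
$$\mathbb E[\mathcal R(\widehat f)]\le\begin{cases}C\alpha^{1/2},&\ell\text{ even},\\C\alpha^{1/3},&\ell\text{ odd},\end{cases}\qquad\text{where}\quad\alpha\asymp\frac{d^\ell\log d}{nD^{\ell/2-1}}.$$
The constant depends only on $\ell$ and $\sigma_0$.

**Proof roadmap.** Lemma C.1 is an oracle inequality for (6). It charges the variance of the blocks at one comparison state, rather than their largest variance, which is why $f$ can be arbitrary. The comparison state stores the unknown rotation at every site. Lemma C.2 bounds its variance by $(1+p^2/D)^q$, while the log-dimension is $O(D\log p)$. For odd $\ell$, the first half of the sample supplies the unpaired tensor slot, and the block $H_2$ represents the part of $T$ with large flattenings. Appendix C gives the details.

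**Corollary 4.3 (Sample exponents).** Fix $\ell\ge3$, $\varepsilon>0$, and $\sigma_0$, and let $d\to\infty$. Here "most" means all but $\nu$-measure $o(1)$.

(i) If $n/(d^2\log d)\to\infty$, every $f\in\mathcal U$ has an equivariant learner with expected risk $o(1)$. If $n\le d^{\ell-\varepsilon}$ and $D=d^{o(1)}$, then for most $f$ every equivariant learner of label degree at most $D$ has expected risk at least $1-o(1)$.

(ii) Let $\ell\ge4$ and $0\le\theta<1$, with $\theta\le2/(\ell-3)$ if $\ell$ is odd. Put $\omega=\ell-\theta(\ell/2-1)$. If $n\le d^{\omega-\varepsilon}$, then for most $f$ every equivariant learner of label degree at most $d^\theta$ has expected risk at least $1-o(1)$. If $n\ge d^{\omega+\varepsilon}$, every $f\in\mathcal U$ has an equivariant learner with expected risk $o(1)$ and running time $n^{O(1)}\exp(O(d^\theta\log d))$.

*Proof.* For the first claim in (i), apply Theorem 4.2 with the even degree $2\lceil\ell/2\rceil$ and $D=d^2$. The second follows from Theorem 4.1. For (ii), apply both theorems with $D=\lfloor d^\theta\rfloor$. □

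## 5 CONCLUSION

For equivariant learners of label degree $d^{o(1)}$, the exponent $\ell$ is necessary for most individual harmonics, even though exponent two suffices statistically. Subexponential computation lowers the exponent for every polynomial.

Three limits remain. First, Theorem 4.1 is unconditional for its class of learners, but it is not a lower bound for all efficient algorithms, and low-degree predictions can fail (Buhai et al., 2025; Jia & Vijayaraghavan, 2026). Second, Algorithm 1 is not polynomial in the labels, so the match is between label degree and log-runtime. Third, the dependence on $D$ is not matched for $\ell=3$, for $D>cd$, or outside (2).

## A STANDARD TOOLS

**(F1) Harmonic identities** (source paper, Appendix E.1). Let $P_j$ be the degree-$j$ Gegenbauer polynomial with $P_j(1)=1$. There are unit vectors $\phi_x\in\mathcal H_\ell$ with
$$g(x)=\sqrt N\langle g,\phi_x\rangle\ \ (g\in\mathcal H_\ell),\qquad\langle\phi_x,\phi_{x'}\rangle=P_\ell(x^\top x'),\qquad U\cdot\phi_x=\phi_{Ux},\qquad\mathbb E_x\phi_x\phi_x^\top=I/N.$$
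The same holds in every degree. Hence $\mathbb E_xP_j(x^\top x')^2=1/N_j$ and $\mathbb E_xP_j(x^\top Ux)=\chi_j(U)/N_j$, where $\chi_j$ is the character of $\mathcal H_j$. The three-term recurrence gives, by induction, $|P_\ell(t)|\le C(|t|+d^{-1/2})^\ell$.

**(F2) Moments on spheres.** On a sphere of any dimension, a polynomial $Q$ of degree at most $k$ satisfies $\|Q\|_t\le(t-1)^{k/2}\|Q\|_2$ for $t\ge2$ (source paper, Lemma E.6). By Lévy's inequality, a $1$-Lipschitz function $Q$ on $\mathbb S^{d-1}$ satisfies $\|Q-\mathbb EQ\|_t\le C\sqrt{t/d}$.

**(F3) Invariants** (Goodman & Wallach, 2009, Chapter 5). The $O(d)$-invariant tensors in $(\mathbb R^d)^{\otimes2e}$ are spanned by the products of Kronecker deltas indexed by perfect matchings of the $2e$ slots. The Haar mean of a character is the dimension of the invariant subspace.

**(F4) Gram matrices** (Vershynin, 2012, Theorem 5.62). Let $a_1,\dots,a_r\in\mathbb R^N$, with $2\le r\le N$, be independent unit vectors with $\mathbb Ea_ia_i^\top=I/N$. Their Gram matrix $K$ satisfies
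$$\mathbb E\|K-I\|\le C\Big(\log r\cdot\mathbb E\max_i\sum_{j\ne i}\langle a_i,a_j\rangle^2\Big)^{1/2}.$$

**(F5) Lieb's inequality** (Tropp, 2012, Corollary 3.3, applied repeatedly). For a fixed symmetric matrix $A$ and independent random symmetric matrices $Z_i$,
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{Z_i}\Big).$$

## B PROOF OF THE LOWER BOUND

Let $\mathcal E_k$ be the space of degree-$k$ spherical harmonics on $\mathcal U$. These are polynomials in the $N$ coordinates of a target $g$. Each has the form $\langle\tau,g^{\otimes k}\rangle$ for a unique traceless symmetric $\tau\in\mathcal H_\ell^{\otimes k}$, and its $L^2(\nu)$ norm is a fixed multiple of $|\tau|$. We use this identification throughout.

Let $\Pi_0$ be the orthogonal projection of $\mathcal H_\ell^{\otimes k}$ onto the traceless symmetric tensors. Let $\Pi_G$ be the orthogonal projection given by averaging over $O(d)$. They commute, and we put $\Pi=\Pi_G\Pi_0$.

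For a subspace $W\subset\mathcal H_\ell$, let $\pi_W$ be its orthogonal projection. Let $\mathcal E_k^W$ consist of the elements of $\mathcal E_k$ invariant under all orthogonal maps of $\mathcal H_\ell$ that fix $W$ pointwise, and let $\Theta_W$ be the projection onto $\mathcal E_k^W$. Summing over an orthonormal basis of $\mathcal E_k^W$ in $L^2(\nu)$, define
$$\beta_k(f,W)^2=\sum_e(\Pi_Ge)(f)^2,\qquad\text{so that}\qquad\int\beta_k(f,W)^2\,d\nu(f)=\operatorname{tr}(\Pi_G\Theta_W).\tag{7}$$

### B.1 Comparing an Orbit with the Sphere of Targets

**Lemma B.1.** Let $Q$ be a polynomial of degree at most $D$ on $\mathcal H_\ell$ that depends only on $\pi_Wg$. For every $f\in\mathcal U$,
$$\big|\mathbb E_UQ(U\cdot f)^2-\mathbb E_\nu Q^2\big|\le\epsilon(f,W)\,\mathbb E_\nu Q^2,\qquad\epsilon(f,W):=\sum_{k=1}^{2D}\Big(\frac{2e^2D}k\Big)^{k/2}\beta_k(f,W).$$

*Proof.* **Outline.** We bound each harmonic component of $Q^2$ and then evaluate its orbit average.

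*Step 1. The level-$k$ bound.* On $\mathcal U$, write $Q^2=\sum_{k=0}^{2D}Q_k$ with $Q_k\in\mathcal E_k$. Harmonic projections commute with orthogonal maps, so $Q_k\in\mathcal E_k^W$. Let $1\le k\le2D$, let $h\in\mathcal E_k$ have unit norm, and put $t=1+2D/k\ge2$. Then
$$\mathbb E_\nu[Q^2h]\overset{①}{\le}\|h\|_t\,\|Q\|_{2t/(t-1)}^2\overset{②}{\le}(2D/k)^{k/2}(1+k/D)^D\,\mathbb E_\nu Q^2.$$
Here ① is Hölder's inequality and ② is (F2). Hence $\|Q_k\|_2\le(2e^2D/k)^{k/2}\,\mathbb E_\nu Q^2$.

*Step 2. The orbit average.* We have $\mathbb E_UQ(U\cdot f)^2-\mathbb E_\nu Q^2=\sum_{k\ge1}(\Pi_GQ_k)(f)$. Expanding $Q_k$ in the basis used in (7), Cauchy–Schwarz gives $|(\Pi_GQ_k)(f)|\le\|Q_k\|_2\,\beta_k(f,W)$. □

**Lemma B.2.** If $k+2\dim W\le N$, then $\Theta_W\preceq2^k\,\Pi_0\pi_W^{\otimes k}\Pi_0$.

*Proof.* **Outline.** We reduce the claim to a norm comparison, and prove that comparison using the Laplace equation.

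*Step 1. Reduction.* The operator $\Pi_0\pi_W^{\otimes k}\Pi_0$ is symmetric and has range in $\mathcal E_k^W$. It therefore suffices to prove $|\tau|^2\le2^k|\pi_W^{\otimes k}\tau|^2$ for $\tau\in\mathcal E_k^W$.

Put $r=\dim W$ and $M=N-r$. Write $g=u+v$ with $u\in W$ and $v\in W^\perp$. Invariance gives
$$\langle\tau,g^{\otimes k}\rangle=\sum_{j\ge0}|v|^{2j}h_j(u),$$
where $h_j$ is homogeneous of degree $k-2j$, and $h_0$ corresponds to $\pi_W^{\otimes k}\tau$.

We use the Fischer norm $\|h\|_F^2=(h(\partial)h)(0)$. In degree $k$ it is $k!$ times the squared norm of the symmetric coefficient tensor. It is multiplicative over disjoint sets of variables, and multiplication by $|u|^2$ is adjoint to the Laplacian $\nabla_u^2$.

*Step 2. The norm of the Laplacian.* Let $a_j$ be the squared operator norm of $\nabla_u^2$ on homogeneous polynomials of degree $j$. For homogeneous $h$,
$$\nabla_u^2(|u|^2h)=|u|^2\nabla_u^2h+(2r+4\deg h)h.$$
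Taking the inner product with $h$ gives $a_j\le a_{j-2}+2r+4(j-2)$. Since $a_0=a_1=0$, induction yields $a_j\le j(j+r)$.

*Step 3. The recursion.* Put $c_j=2(j+1)(2j+M)$. Then $\nabla_v^2|v|^{2j+2}=c_j|v|^{2j}$, and so $\||v|^{2j+2}\|_F^2=c_j\||v|^{2j}\|_F^2$. Harmonicity gives $h_{j+1}=-\nabla_u^2h_j/c_j$. The terms $|v|^{2j}h_j$ are orthogonal, and their squared norms $t_j$ satisfy
$$t_{j+1}\le\frac{k(k+r)}{c_j}\,t_j\le\frac{k}{2(j+1)}\,t_j,$$
because $k+r\le M$. Thus $\sum_jt_j\le e^{k/2}t_0\le2^kt_0$. □

### B.2 Character Estimates

Let $\zeta_s$ be the character of $\operatorname{Sym}^s\mathcal H_\ell$, with $\zeta_0=1$. Define
$$m_2(U)=\mathbb E_xP_\ell(x^\top Ux)^2-\frac1N,\qquad m_a(U)=\mathbb E_xP_\ell(x^\top Ux)^a\quad(a\ge3).$$

**Lemma B.3.** With norms taken under Haar measure, for $s\ge1$, $a\ge3$, and even $2\le t\le4d$,
$$\|\zeta_s\|_2\le(Cs^{\ell/2-1})^s,\qquad\|m_2\|_t\le\frac{Ct}{dN},\qquad\|m_a\|_t\le\big(C(a/d)^{\ell/2}\big)^a.$$

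*Proof.* **Outline.** The first bound counts multigraphs. The second expands in characters, and the third uses concentration on the sphere.

*Step 1. Symmetric powers.* The number $\mathbb E_U\zeta_s^2$ is the dimension of the invariants in $\operatorname{Sym}^s\mathcal H_\ell\otimes\operatorname{Sym}^s\mathcal H_\ell$. By (F3), these are spanned by projections of perfect matchings. A matching defines an $\ell$-regular multigraph, loops allowed, with $2s$ vertices and $E=\ell s$ edges. Color each vertex by its tensor factor. The projection depends only on the isomorphism class of this colored multigraph.

To count uncolored classes, explore the graph while keeping an ordered list of unmatched half-edges. Introduce a new vertex whenever the list is empty. At each step, match the first listed half-edge and record which of three cases occurs:

1. Its partner lies on a new vertex, whose other half-edges are appended to the list.
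2. Its partner is the only other listed half-edge.
3. Its partner is one of several listed half-edges, and we also record its position.

This record determines the isomorphism class. A component with $v$ vertices has $v-1$ steps of the first kind and ends with a step of the second kind. So at most $E-2s$ positions are recorded. Including the colors,
$$\mathbb E_U\zeta_s^2\le2^{2s}3^E(2E)^{E-2s}\le(Cs^{\ell/2-1})^{2s}.$$

*Step 2. The second moment.* For even $t$, (F3) bounds $\mathbb E_U\chi_j^t$ by the number of matchings of $jt$ slots. Hence
$$\|\chi_j\|_t\le(jt)^{j/2}.\tag{8}$$
Expand $P_\ell^2=\sum_jc_jP_j$ over even $j\le2\ell$. Then $c_0=1/N$. By (F1) and (F2),
$$|c_j|\le N_j\|P_\ell\|_4^2\|P_j\|_2\le3^\ell\sqrt{N_j}/N.$$
Since $m_2=\sum_{j\ge2}c_j\chi_j/N_j$, we get $\|m_2\|_t\le CN^{-1}\sum_{j=2}^{2\ell}(t/d)^{j/2}\le Ct/(dN)$.

*Step 3. Higher moments.* The function $x\mapsto x^\top Ux$ is $2$-Lipschitz and has mean $\chi_1(U)/d$. By (F1) and (F2),
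$$|m_a(U)|\le C^a\big(|\chi_1(U)|/d+\sqrt{a/d}\,\big)^{a\ell}.$$
By (8), $\|\chi_1\|_{ta\ell}/d\le\sqrt{ta\ell}/d\le C\sqrt{a/d}$. Minkowski's inequality completes the proof. □

### B.3 The Invariants Visible from a Sample

Let $x_0$ be an independent uniform test point, and put $\Phi=\sum_{i=0}^n\phi_{x_i}\phi_{x_i}^\top$.

**Lemma B.4.** Let $A=16e^2$. If $D\le cd$ and $\delta\le c$, with $c$ sufficiently small, then
$$\sum_{k=1}^{2D}\Big(\frac{AD}k\Big)^k\operatorname{tr}\big(\Pi\,\mathbb E\Phi^{\otimes k}\big)\le C\delta.$$

*Proof.* **Outline.** We group terms by repeated inputs, express each group through characters, and sum the bounds of Lemma B.3.

*Step 1. Repeated inputs.* Put $\Sigma_a=\mathbb E_x(\phi_x\phi_x^\top)^{\otimes a}\succeq0$. Group the terms of $\Phi^{\otimes k}$ by the partition $\mathfrak p$ of $[k]$ that records equal sample indices. This gives
$$\mathbb E\Phi^{\otimes k}\preceq\sum_{\mathfrak p}(2n)^{|\mathfrak p|}\bigotimes_{I\in\mathfrak p}\Sigma_{|I|},$$
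where each factor acts on the slots in $I$.

Here $\Sigma_1$ is the identity divided by $N$. Also $\Sigma_2=\Sigma_2'+\iota\iota^\top/N^2$, where $\iota\in\mathcal H_\ell^{\otimes2}$ is the identity tensor and $\Sigma_2'\succeq0$ is the covariance of $\phi_x\otimes\phi_x$. The projection $\Pi_0$ annihilates every tensor with a factor $\iota$. We may therefore replace each $\Sigma_2$ by $\Sigma_2'$ in the trace against $\Pi$.

*Step 2. Characters.* Suppose $\mathfrak p$ has $s$ singletons, $r$ pairs, and $b$ larger parts of sizes $a_1,\dots,a_b$. Let $\Pi'$ symmetrize only the singleton slots. Then $\Pi\preceq\Pi_G\Pi'$. By (F1), the trace of the action of $U$ against $\Sigma_2'$ is $m_2(U)$, and against $\Sigma_a$ it is $m_a(U)$ for $a\ge3$. So the trace of $\Pi$ against the tensor product for $\mathfrak p$ is at most
$$N^{-s}\,\mathbb E_U\Big[\zeta_s\,m_2^r\prod_{i=1}^bm_{a_i}\Big]\le N^{-s}\|\zeta_s\|_2\,\|m_2\|_{4r}^r\prod_{i=1}^b\|m_{a_i}\|_{4b},$$
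by Hölder's inequality, with absent factors omitted. Since $r,b\le D\le d$, Lemma B.3 applies.

*Step 3. Summation.* Partitions are counted by summing $k!/(s!\,r!\,2^r\,b!\prod_ia_i!)$ over $s,r,b$ and ordered tuples $(a_i)$. Moreover,
$$(AD/k)^k\,k!/s!\le(AD/s)^s(AD)^{k-s}.$$
The sum in the lemma is therefore at most $\sum u_s^s\,v_r^r\,z^b$, over $(s,r,b)\ne(0,0,0)$ with $s\le2D$, where factors with exponent zero equal one and
$$u_s=C\frac nN\,Ds^{\ell/2-2},\qquad v_r=C\frac nN\,\frac{D^2}d\,\frac r{(r!)^{1/r}},\qquad z=2n\sum_{a=3}^{2D}\vartheta_a^a,\qquad\vartheta_a=\frac{CDa^{\ell/2-1}}{d^{\ell/2}}.$$
In the last expression we used $a!\ge(a/e)^a$.

Since $\gamma\ge\max\{1,\ell/2-1\}$, we have $u_s\le C\delta$. Since $D\le d$, we have $v_r\le C\delta$. For $a\le2D$, we have $\vartheta_a\le C(D/d)^{\ell/2}\le1/2$ when $c$ is small. Hence
$$z\le2n\sum_{a\ge3}2^{3-a}\vartheta_a^3\le C\frac nN\,\frac{D^3}{d^{\ell/2}}\le C\frac nN\,D^{3-\ell/2}\le C\delta,$$
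because $\gamma\ge3-\ell/2$. The total is at most $(1-C\delta)^{-3}-1=O(\delta)$. □

### B.4 Proof of Theorem 4.1

**Outline.** Step 1 bounds the mean of $\epsilon$. Step 2 bounds the error on a uniformly random target. Step 3 transfers that bound to the orbit of $f$. We assume $\delta\le c$, since otherwise $\Delta=1$ proves the claim.

*Step 1. The comparison error.* Let $W$ be the span of $\phi_{x_0},\dots,\phi_{x_n}$, and let $K$ be their Gram matrix. Given $x_i$, the $n$ variables $NP_\ell(x_i^\top x_j)^2$ with $j\ne i$ are independent. They have mean one and, by (F2), variance at most $9^\ell$. Bounding the largest deviation by the root of the sum of squared deviations gives
$$\mathbb E\max_i\sum_{j\ne i}NP_\ell(x_i^\top x_j)^2\le n+\sqrt{9^\ell n(n+1)}\le Cn.$$
By (F4) and Markov's inequality, the event $\mathcal G=\{K\succeq I/2\}$ fails with probability at most $C\sqrt\delta$.

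The operator $\Phi$ has range $W$ and the same nonzero eigenvalues as $K$. Thus $\pi_W\preceq2\Phi$ on $\mathcal G$. For small $c$ we have $2D+2(n+1)\le N$. So (7) and Lemma B.2 give, on $\mathcal G$ and for $k\le2D$,
$$\int\beta_k^2\,d\nu\le2^k\operatorname{tr}(\Pi\,\pi_W^{\otimes k})\le4^k\operatorname{tr}(\Pi\,\Phi^{\otimes k}).$$
Cauchy–Schwarz gives $\epsilon^2\le\sum_k2^k(2e^2D/k)^k\beta_k^2$. Lemma B.4 now yields $\mathbb E\big[\mathbb 1_{\mathcal G}\int\epsilon^2d\nu\big]\le C\delta$. Define
$$\Delta(f)=\frac nN+\mathbb E_{x_0,\dots,x_n}\min\{1,\epsilon(f,W)\}.$$
This function does not depend on any learner, and $\int\Delta\,d\nu\le C\sqrt\delta$.

*Step 2. A uniformly random target.* Fix $f$ and a learner. Condition on $x_0,\dots,x_n$, the noises, and the internal randomness. For $g\in\mathcal H_\ell$, let $Q(g)$ be the prediction at $x_0$ from the labels $g(x_i)+w_i$, minus $g(x_0)$. This is a polynomial of degree at most $D$ in $\pi_Wg$.

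Let $W'$ be the span of $\phi_{x_1},\dots,\phi_{x_n}$, and put $\xi=(I-\pi_{W'})\phi_{x_0}$. Then $Q(g)$ equals a function of $\pi_{W'}g$ minus $\sqrt N\langle g,\xi\rangle$. Reflection in $W'$ preserves $\nu$ and the first term, and changes the sign of the second. The two terms are therefore orthogonal, and
$$\mathbb E_\nu Q^2\ge N\,\mathbb E_\nu\langle g,\xi\rangle^2=|\xi|^2.$$
By (F1), $|\xi|\le1$ and $\mathbb E_{x_0}|\xi|^2\ge1-n/N$.

*Step 3. The given target.* Lemma B.1 gives
$$\mathbb E_UQ(U\cdot f)^2\ge(1-\min\{1,\epsilon\})|\xi|^2\ge|\xi|^2-\min\{1,\epsilon\}.$$
Average over the conditioned variables. The right side has mean at least $1-\Delta(f)$. The mean of the left side is the expected risk averaged over the orbit of $f$, which equals the expected risk on $f$ by equivariance. The statement about the exceptional set follows from Markov's inequality. □

## C PROOF OF THE UPPER BOUND

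Condition on the rotation $V$ in Algorithm 1. The rotated sample follows (1) with a target $f^*=U\cdot f$ for some fixed $U$, and it suffices to bound $\mathbb E|h(\widehat\rho)-f^*|^2$. For one observation and every $g\in\mathcal P$, Cauchy–Schwarz and (F2) give
$$\mathbb E[yk_x]=f^*,\qquad\mathbb E[y^2g(x)^2]\le\|f^*\|_4^2\|g\|_4^2+\sigma_0^2|g|^2\le\kappa|g|^2.\tag{9}$$

### C.1 An Oracle Inequality

**Lemma C.1.** Condition on the first half of the sample. For any density matrices $\rho=(\rho_j)$ that do not depend on the second half,
$$\mathbb E|h(\widehat\rho)-f^*|^2\le|h(\rho)-f^*|^2+2\sum_j\Big(\kappa s_j\operatorname{tr}(\rho_j\Xi_j)+\frac{\log\Lambda_j}{s_jn_2}\Big).$$

*Proof.* **Outline.** We bound $\widehat H_j$ from above at all states and from below in expectation. We then compare $\widehat\rho$ with $\rho$.

*Step 1. One block.* Drop the index $j$ and put $X_i=y_iH(k_{x_i})$. For any vector $v$, each coordinate of $H(k_x)v$ belongs to $\mathcal P$ as a function of $x$, and $\mathbb E_x|H(k_x)v|^2=v^\top\Xi v$. So (9) gives $\mathbb EX_i=H(f^*)$ and $\mathbb EX_i^2\preceq\kappa\Xi$. In particular,
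$$\mathbb E\widehat H\succeq H(f^*)-s\kappa\Xi.\tag{10}$$

For all real $t$, we have $e^{t-t^2/2}\le1+t+t^2/2$. For $t\ge0$ this follows from $\log(1+t)\ge t-t^2/2$, and for $t<0$ from $e^t\le1+t+t^2/2$. Put $Z_i=sX_i-s^2X_i^2/2$. Operator monotonicity of the logarithm and $\log(1+t)\le t$ give
$$\log\mathbb Ee^{Z_i}\preceq sH(f^*)+s^2\kappa\Xi/2=:M.$$
Since $sn_2(\widehat H-H(f^*))=\sum_iZ_i-n_2M$, (F5) bounds the expected trace exponential of this matrix by $\Lambda$. By Jensen's inequality, the largest eigenvalue $\mu$ of $\widehat H-H(f^*)$ satisfies
$$\mathbb E\mu\le\frac{\log\Lambda}{sn_2}.\tag{11}$$

*Step 2. Comparison.* We have
$$|h(\widehat\rho)-f^*|^2-|f^*|^2\overset{①}{\le}|h(\widehat\rho)|^2-2\sum_j\big(\operatorname{tr}(\widehat\rho_j\widehat H_j)-\mu_j\big)\overset{②}{\le}|h(\rho)|^2-2\sum_j\big(\operatorname{tr}(\rho_j\widehat H_j)-\mu_j\big).$$
Inequality ① uses the definitions of $h$ and $\mu_j$, and ② uses optimality in (6). Take expectations and apply (10) and (11). □

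### C.2 The Comparison State

Write $\operatorname{vec}(A)=\sum_{a,b}A_{ab}\,e_a\otimes e_b$. Let $u=\operatorname{vec}(\widetilde U)/\sqrt p$, a unit vector, and put $\psi=u^{\otimes qD}$. For a $p^q\times p^q$ matrix $F$, let $\overline F=\widetilde U^{\otimes q}F(\widetilde U^{\otimes q})^\top$. For $I\subset[q]$, let $\operatorname{tr}_{I^c}$ be the partial trace over the factors outside $I$. Put $v=(1+p^2/D)^q$. Since $D\le p^2$, we have $v\le2^q(p^2/D)^q$.

**Lemma C.2.** For all $p^q\times p^q$ matrices $G$ and $F$,
$$\psi^\top B(G,F)\psi=\langle G,\overline F\rangle,\tag{12}$$
$$|B(G,F)\psi|^2\le\sum_{I\subset[q]}(p/D)^{|I|}\,\big|\operatorname{tr}_{I^c}(G\overline F^\top)\big|^2,\tag{13}$$
$$\sum_E|B(E,F)\psi|^2\le v|F|^2,\tag{14}$$
where $E$ ranges over any orthonormal family of $p^q\times p^q$ matrices.

*Proof.* **Outline.** We compute one term of (3), then the overlap of two terms, and then sum over a basis.

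*Step 1. One term.* The identity $(G\otimes F)\operatorname{vec}(A)=\operatorname{vec}(GAF^\top)$ gives
$$\xi:=p^q(G\otimes F)u^{\otimes q}=p^{q/2}\operatorname{vec}(G\overline F^\top\widetilde U^{\otimes q}).$$
Contracting one site against $u$ takes a partial trace and multiplies by $p^{-1/2}$. Contracting all sites outside $I$ therefore gives
$$\xi_I=p^{|I|/2}\operatorname{vec}\big(\operatorname{tr}_{I^c}(G\overline F^\top)\,\widetilde U^{\otimes|I|}\big).$$
The case $I=\emptyset$ proves (12).

*Step 2. Two terms.* Suppose $i,i'\in[D]^q$ agree exactly on $I$. The inner product of $p^q(G\otimes F)_i\psi$ and $p^q(G\otimes F)_{i'}\psi$ is then $|\xi_I|^2$. The fraction of such pairs is at most $D^{-|I|}$. This proves (13).

*Step 3. A basis.* The left side of (14) is at most the sum over all matrix units $E=e_ae_b^\top$. Split $a=(a_I,a_{I^c})$. Then
$$|\operatorname{tr}_{I^c}(E\overline F^\top)|^2=\sum_{a'_I}\overline F_{(a_I',a_{I^c}),b}^{\,2}.$$
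The sum over $a$ and $b$ is $p^{|I|}|F|^2$. By (13), the total is at most $\sum_I(p^2/D)^{|I|}|F|^2=v|F|^2$. □

### C.3 Proof of Theorem 4.2 for Even Degree

Take $\rho_1=\psi\psi^\top$. By (12), $h(\rho)=U\cdot f=f^*$. By (14), $\operatorname{tr}(\rho_1\Xi_1)\le v\le Cn_0/D$. Also $\log\Lambda_1=2qD\log p$. Lemma C.1 with $s_1=Ds_*$ gives
$$\mathbb E|h(\widehat\rho)-f^*|^2\le C\Big(\kappa s_*n_0+\frac{\log p}{s_*n}\Big)\le C\kappa\sqrt\alpha.\qquad\square$$

### C.4 Proof of Theorem 4.2 for Odd Degree

Recall $T,R,\Gamma,F$ from Section 3, and put $P=F_{\{1\}}^\top F_{\{1\}}$.

**Lemma C.3.**

(i) The tensor $T-R$ is a convex combination of tensors $G$ with $G_S=\lambda_S^{-1/2}ab^\top$ for some $S\in\mathcal S$ and unit vectors $a,b$.

(ii) The matrix $\Gamma$ is symmetric and $\Gamma\succeq R_{\{1\}}R_{\{1\}}^\top$.

(iii) Every slice $F^a$ is a symmetric matrix. Moreover,
$$\|F_{\{1\}}\|\le1,\qquad\|F_S\|^2\le p\lambda_S/\eta\quad(S\in\mathcal S),\qquad|T_{\{1\}}P-R_{\{1\}}|^2\le\eta/4.$$

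*Proof.* **Outline.** Parts (i) and (ii) follow from the projection inequality $\langle T-R,G-R\rangle\le0$ for $G\in\mathcal F$. Part (iii) follows from (ii).

*Step 1. The remainder.* For $G\in\mathcal F$,
$$\langle T-R,G\rangle\le\langle T-R,R\rangle\le|R|-|R|^2\le1.$$
So $T-R$ lies in the polar of $\mathcal F$. The polar of this intersection of operator-norm balls is the convex hull of the balls $\{G:\|G_S\|_*\le\lambda_S^{-1/2}\}$. Their extreme points have the form stated in (i).

*Step 2. Positivity.* Every $S\in\mathcal S$ contains the first slot. Applying a matrix $O\in O(p)$ to that slot therefore preserves $\mathcal F$. With $K=(T-R)_{\{1\}}R_{\{1\}}^\top$, the projection inequality gives $\operatorname{tr}(O^\top K)\le\operatorname{tr}K$ for all such $O$. Hence $\|K\|_*\le\operatorname{tr}K$, which forces $K$ to be symmetric and positive semidefinite. This proves (ii).

*Step 3. The tensor $F$.* Permutations of the slots $2,\dots,\ell$ preserve $T$ and $\mathcal F$. They therefore preserve the unique projection $R$, and also $F$. So the slices $F^a$ are symmetric.

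Part (ii) gives $F_{\{1\}}F_{\{1\}}^\top\preceq I$. The tensor $F$ is obtained from $R\in\mathcal F$ by applying a matrix of squared norm at most $p/\eta$ to the first slot. This gives the bound on $F_S$.

Finally, put $t=\eta/p$. Then $T_{\{1\}}P=\Gamma(\Gamma+tI)^{-1}R_{\{1\}}$, so by (ii)
$$|T_{\{1\}}P-R_{\{1\}}|^2\le t^2\operatorname{tr}\big((\Gamma+tI)^{-2}\Gamma\big)\le pt/4=\eta/4.\qquad\square$$

*Proof of Theorem 4.2 for odd $\ell$.* **Outline.** Steps 1–3 choose a comparison state for each block and bound its error and variance. Step 4 applies Lemma C.1. Throughout, $\ell=2q+1$ and $n_0=p\sqrt D\,(p^2/D)^q\ge p^2$.

*Step 1. The second block.* The tensors in Lemma C.3(i) keep their form under $\widetilde U^{\otimes\ell}$. At the unit vector $(a,b)/\sqrt2$ in the summand indexed by $S$, the quadratic form of $H_2(g)$ equals $\lambda_S^{-1/2}a^\top(Jg)_Sb$. A mixture of such states therefore gives a density matrix $\rho_2$ with
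$$\operatorname{tr}(\rho_2H_2(g))=\langle Jg,\widetilde U^{\otimes\ell}(T-R)\rangle.$$
Summing over a full basis of tensors gives
$$\|\Xi_2\|\le\max_{S\in\mathcal S}\ p^{\max\{|S|,\ell-|S|\}}/\lambda_S.$$
For $|S|=q+1$, the ratio equals $n_0$. For $|S|=j+1$ with $1\le j<q$, it equals $n_0D^{q-j}/p$, which is at most $n_0$ by (2). Hence $\operatorname{tr}(\rho_2\Xi_2)\le n_0$, and $\log\Lambda_2\le C\log p$.

*Step 2. The first block and the approximation error.* Write $Y=T^*+Z$, where $T^*=\widetilde U^{\otimes\ell}T=Jf^*$. By (9), $Z$ is centered and has covariance at most $(\kappa/n_1)I$.

Let $\rho_1$ be the rank-one projection onto $\psi\otimes\psi$, and put $\overline P=\widetilde U^{\otimes2q}P(\widetilde U^{\otimes2q})^\top$. By (12), with $G=Jg$,
$$\operatorname{tr}(\rho_1H_1(g))=\sum_{a,b}\langle Y^b,\overline{F^a}\rangle\langle G^b,\overline{F^a}\rangle=\langle G_{\{1\}},Y_{\{1\}}\overline P\rangle.$$
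Identify tensors with their first flattenings. Together with Step 1, this gives
$$h(\rho)-f^*=J^\top\big[\widetilde U^{\otimes\ell}(T_{\{1\}}P-R_{\{1\}})+Z_{\{1\}}\overline P\big].$$
Lemma C.3(iii) implies $|P|^2\le|F|^2\le p$. Since $Z$ is centered and $J^\top$ is a contraction,
$$\mathbb E|h(\rho)-f^*|^2\le\eta/4+\kappa p^2/n_1\le\eta/4+C\kappa\alpha.\tag{15}$$

*Step 3. The variance of the first block.* Extend the sum defining $\Xi_1$ to the full tensor basis $e_b\otimes E$. This gives
$$\operatorname{tr}(\rho_1\Xi_1)\le\sum_b\sum_E\Big|\sum_aB(Y^b,F^a)\psi\otimes B(E,F^a)\psi\Big|^2\overset{①}{\le}v\sum_{a,b}|B(Y^b,F^a)\psi|^2.$$
For ①, fix $b$ and one coordinate of the first tensor factor, and let $c_a$ be that coordinate of $B(Y^b,F^a)\psi$. Apply (14) to $\sum_ac_aF^a$, whose squared norm is at most $\sum_ac_a^2$ because $\|F_{\{1\}}\|\le1$. Then sum over the coordinates.

The expectation of the last sum splits into a noise part and a signal part. By the covariance bound and (14), the noise part satisfies
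$$\sum_{a,b}\mathbb E|B(Z^b,F^a)\psi|^2\le p\cdot\frac\kappa{n_1}\cdot v|F|^2\le\frac{\kappa p^2v}{n_1}.$$

For the signal part we use (13). For $I\subset[q]$, put $S(I)=\{1\}\cup\{1+i:i\in I\}$. The rotation mixes the index $b$ orthogonally and conjugates each partial trace, so
$$\sum_{a,b}\big|\operatorname{tr}_{I^c}\big((T^*)^b\,\overline{F^a}^\top\big)\big|^2=\sum_{a,b}\big|\operatorname{tr}_{I^c}\big(T^b(F^a)^\top\big)\big|^2=\big|T_{S(I)}F_{S(I)}^\top\big|^2\le\|F_{S(I)}\|^2.$$
By Lemma C.3(iii), the signal part is at most
$$1+\sum_{I\ne\emptyset}(p/D)^{|I|}\,\frac{p\lambda_{S(I)}}\eta\le\frac{Cp}{\eta\sqrt D}.$$
Using $v\le Cn_0/(p\sqrt D)$, $n\ge n_0$, and $\eta\le1$, we obtain
$$\mathbb E\operatorname{tr}(\rho_1\Xi_1)\le C\Big(\frac{n_0}{\eta D}+\frac{\kappa n_0^2}{Dn}\Big)\le\frac{C\kappa n_0}{\eta D}.\tag{16}$$

*Step 4. Combining the bounds.* We have $\log\Lambda_1=4qD\log p$. Apply Lemma C.1 with $s_1=D\sqrt\eta\,s_*$ and $s_2=s_*$, and average over the first half of the sample. Step 1, (15), and (16) give
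$$\mathbb E|h(\widehat\rho)-f^*|^2\le C\kappa^2\Big(\eta+\alpha+\sqrt{\alpha/\eta}+\sqrt\alpha\Big)\le C\kappa^2\alpha^{1/3},$$
because $\eta=\alpha^{1/3}$ and $\alpha\le1$. □
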